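# Worst-Case Limits of Residual-Safeguarded Fixed Point Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned optimizers are often protected by a safeguard that rejects updates with a large fixed point residual. Heaton, Chen, Wang and Yin proved that their Safe-L2O scheme converges, and argued informally that a safeguard should let the residual rise at times. We quantify what such safeguards cost. Our setting is deterministic methods with black-box access to a nonexpansive operator, in the worst case over all operators and dimensions. Let $N$ be the number of steps and $R$ the initial distance to a solution.

If no evaluated point may have a residual above $C\in[1,\sqrt2]$ times the best earlier one, the optimal residual is $\Theta\big(R/(\sqrt N+N\sqrt{C^2-1})\big)$. For $C=1$ it is $(1+o(1))R/\sqrt{eN}$, half that of the plain $\frac12$-averaged iteration. If the test with $C=1$ may fail $B$ times, the residual is still $\Omega\big(R/((B+1)^{3/2}\sqrt N)\big)$. Finally, consider Safe-L2O with a $\frac12$-averaged fallback, an initial threshold at most a constant times the initial residual, and $K\le N$ black-box learned updates. Its optimal rate is $\Theta(R/\sqrt{(K+1)N})$ without its step penalty and $\Theta(R/\sqrt N)$ with it.

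---

Algorithms that "learn to optimize" (L2O) can be fast on familiar data and diverge elsewhere. The Safe-L2O framework of Heaton et al. (2023) pairs a learned update $y^k$ with a conventional fallback operator $T$. With $r$ the fixed point residual, it sets

$$x^{k+1}=\begin{cases}y^k&\text{if } r(y^k)+\beta\|y^k-x^k\|\le\alpha\mu_k,\\ T(x^k)&\text{otherwise.}\end{cases}\tag{1}$$

Their theorem gives convergence for $\beta>0$, with no rate, and their experiments use $\beta=0$. The threshold $\mu_k$ is designed to lag behind the residual, because they expect a scheme that must improve at every step to finish behind one that need not. They also want the safeguard to trigger rarely. This leads to the question:

> *How fast can a method be if a residual safeguard never, or only rarely, objects to it?*

We study three ways of giving a method room.

1. The residual may exceed its best earlier value by a fixed factor.
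2. The residual may exceed its best earlier value a limited number of times.
3. A limited number of arbitrary updates may be submitted to the test (1).

The obstacle is the same in each case. A method may see only a slow linear spiral whose center is easy to guess. Yet the same observations fit a nonlinear operator whose residual is larger toward that center.

**Review of Safeguards and Rates.** Residual tests are used with quasi-Newton and Anderson steps (Themelis and Patrinos 2019; Zhang, O'Donoghue, and Boyd 2020). Other guarantees for L2O use objective values, bounded deviations or summable perturbations (Prémont-Schwarz, Vítků, and Feyereisl 2022; Banert et al. 2024; Martin and Belgioioso 2026).

The fallback alone has a residual of order $1/\sqrt N$, with the sharp constant found by Gu and Yang (2020). Halpern's iteration attains order $1/N$ (Lieder 2021), which is optimal (Park and Ryu 2022). For saddle point problems, Golowich et al. (2020) proved a $1/\sqrt N$ lower bound for a class of stationary linear methods.

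Closest to our question, Jia, Shehu, and Yao (2026) observe that Anderson acceleration needs no safeguard on linear problems. They use two operators with a common history to argue that its candidates must be tested on nonlinear ones. Our first lower bound is also a two-operator argument, but it yields a sharp rate for methods of arbitrary form. We know of no earlier lower bound above order $1/N$ for nonexpansive operators that comes from a residual test alone.

**Our Contribution.** We prove the bounds in Table 1 for deterministic black-box methods with unlimited memory. All rows are tight up to constants except the third, and the second is asymptotically exact. The bounds are worst-case and do not limit what training can achieve on a particular distribution.

*Table 1: Optimal worst-case residual divided by $R$. The last two rows require Assumption 1.*

| Restriction | Rate |
|---|---|
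| Never above $C$ times the best residual, $1\le C\le\sqrt2$ | $\Theta\big(1/(\sqrt N+N\sqrt{C^2-1})\big)$ |
| Never above the best residual | $(1+o(1))/\sqrt{eN}$ |
| Above the best residual at most $B\le N$ times | $\Omega\big((B+1)^{-3/2}N^{-1/2}\big)$ and $O\big((B+1)^{-1/2}N^{-1/2}\big)$ |
| Safe-L2O, $K\le N$ learned updates, $\beta=0$ | $\Theta\big(1/\sqrt{(K+1)N}\big)$ |
| Safe-L2O, fixed $\beta>0$ | $\Theta(1/\sqrt N)$ |

## Fixed Point Methods

An averaged operator has the form $T=(1-\vartheta)\mathrm I+\vartheta Q$, where $\vartheta\in(0,1)$ and $Q:\mathbb R^n\to\mathbb R^n$ is nonexpansive. When $\vartheta$ is known, evaluating $T$ and evaluating $Q$ are equivalent. We use

$$T\triangleq\tfrac12(\mathrm I+Q),\qquad r(x)\triangleq\|x-Qx\|=2\|x-Tx\|.$$

The factor 2 only rescales $\beta$ and $\mu_k$ in (1).

An *instance* is a nonexpansive $Q$ with a fixed point, in any finite dimension, together with a starting point $x^1$. We write $R\triangleq\operatorname{dist}(x^1,\operatorname{fix}Q)$. Applying $Q$ or $T$ increases neither the residual nor the distance to a fixed point. The classical rate is

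$$r(T^kx^1)^2\le 4R^2/(k+1).\tag{2}$$

The exact worst case of $r(T^{N-1}x^1)$ is $(2+o(1))R/\sqrt{eN}$ (Gu and Yang 2020).

We use two further results.

- **Extension** (Kirszbraun 1934). A nonexpansive map from a subset of $\mathbb R^n$ into $\mathbb R^n$ extends nonexpansively to $\mathbb R^n$. For a finite subset, the extension can be taken to have a fixed point: compose it with the projection onto a large ball and apply Brouwer's theorem.
- **Unrestricted lower bound** (Park and Ryu 2022, Theorem 4.6). For each deterministic algorithm that makes $M$ evaluations and then outputs a point, there is an instance with $R>0$ on which the output has residual at least $2R/(M+1)$.

## Rates of Safeguarded Methods

A *method* evaluates $Q$ at points $x^1,\dots,x^N$. Each new point is a deterministic function of $N$ and the earlier points and values. Put $r_k^\star\triangleq\min_{j\le k}r(x^j)$. The point $x^{k+1}$ *triggers* the safeguard with tolerance $C\ge1$ if

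$$r(x^{k+1})>C\,r_k^\star .$$

Every evaluated point counts, including trial points that are later discarded. Define

$$E(N,C,B)\triangleq\inf\ \sup\ r_N^\star/R.$$

The infimum is over methods that trigger at most $B$ times on every instance. The supremum is over instances with $R>0$.

### Methods that never trigger

Algorithm 1 is Halpern's iteration with restarts. Restarting it after a decrease in the residual is a known device (Diakonikolas 2020). What we need is its behavior as $C\to1$, when restarts become frequent.

**Algorithm 1: Anchoring with tolerance $C$**

1. Set $a\leftarrow x^1$, $y\leftarrow x^1$, $i\leftarrow0$, and evaluate $Qy$.
2. Set $i\leftarrow i+1$ and $y\leftarrow(a+iQy)/(i+1)$, and evaluate $Qy$.
3. If $r(y)\le r(a)/C$, set $a\leftarrow y$ and $i\leftarrow0$.
4. Return to Line 2.

**Theorem 1.** *Let $1\le C\le\sqrt2$ and $\sigma=\sqrt{C^2-1}$. For all $N\ge1$,*

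$$\frac1{8(\sqrt N+\sigma N)}\le E(N,C,0)\le\frac{13}{\sqrt N+\sigma N}.$$

*Algorithm 1 attains the upper bound. Moreover, $E(N,1,0)\ge1/\sqrt{eN}$.*

Thus any fixed tolerance above 1 permits the rate $1/N$, while $C=1+O(1/N)$ permits only $1/\sqrt N$. For $C=1$, Algorithm 1 is the fallback iteration, which is asymptotically a factor of two above the lower bound. We next close this gap.

For a point $x$, write $x_i=Q^ix$. Let $V_\ell(x)$ be the variance of $x_0,\dots,x_{\ell-1}$, that is, their mean squared distance from their mean. Define

$$M_\ell(x)\triangleq\frac1\ell\sum_{i=1}^{\ell}x_i,\qquad g_\ell(x)\triangleq\frac{x_0-x_\ell}{\ell},\qquad c_\ell(x)\triangleq\|g_\ell(x)\|^2+V_\ell(x)-V_\ell(Qx).$$

Lemma 2 below shows that $r(M_\ell(x))^2\le c_\ell(x)$. An average can therefore be certified before it is evaluated.

**Algorithm 2: Certified averaging, with parameter $\delta\in(0,1/100)$**

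1. Set $L=\lceil\delta^2\sqrt N\rceil$, $m=\lceil N^{5/8}\rceil$, $p=\lceil N^{3/4}\rceil$ and $\eta=\delta^7$.
2. Apply $T$ to $x^1$ a total of $\lceil\delta N\rceil$ times, and call the result $x_0$.
3. Evaluate $Q$ along the block $x_0,\ x_1=Qx_0,\ \dots,\ x_p=Q^px_0$.
4. Look for $\ell\in\{L,m\}$ and $0\le a\le p-2m$ satisfying both
$$c_\ell(x_a)\le(1-\eta)\,r(x_p)^2,\tag{3}$$
$$V_\ell(x_0)-V_\ell(x_{p-m})\le N^{7/8}\,r(x_0)^2.\tag{4}$$
5. If such a pair exists, *jump* to $x_0\leftarrow M_\ell(x_a)$. Otherwise set $x_0\leftarrow x_p$.
6. Return to Line 3, stopping after $N$ evaluations.

**Theorem 2.** *As $N\to\infty$, $E(N,1,0)=(1+o(1))/\sqrt{eN}$.*

A method whose residuals never increase can thus save a factor of four in iterations over the fallback, asymptotically and in the worst case, and no more.

### Methods that rarely trigger

A rejected trial reveals a value of the operator that later steps can use. The next result allows this, and it allows arbitrary updates between rejections.

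**Theorem 3.** *There are absolute constants $c,c'>0$ such that, for $N\ge1$ and $0\le B\le N$,*

$$\frac{c}{(B+1)^{3/2}\sqrt N}\le E(N,1,B)\le\frac{c'}{\sqrt{(B+1)N}}.$$

**Corollary 1.** *Let $0<\gamma\le\frac12$. A method with worst-case residual $O(RN^{-1/2-\gamma})$ triggers the safeguard with $C=1$ at least $\Omega(N^{2\gamma/3})$ times on some instance. In particular, the rate $O(R/N)$ requires $\Omega(N^{1/3})$ triggers.*

### Safe-L2O

The gap in Theorem 3 closes for the scheme (1). Run it for $N$ iterations. In at most $K$ of them a learned update $y^k$ is proposed, and the others are fallback steps. The proposals and their timing may be any deterministic functions of $N$, $K$ and all earlier evaluations, including those at rejected points.

**Assumption 1.** The fallback is $T=\frac12(\mathrm I+Q)$. Constants $\alpha,\zeta\in(0,1)$, $\beta\ge0$ and $\Gamma\ge1$ are fixed. The thresholds are computed from the evaluations made so far, and on every run:

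- (a) $\{\mu_k\}$ is nonincreasing, $r(x^k)\le\mu_k$ for $k\ge2$, and $\mu_{k+1}\le\zeta\mu_k$ when $y^k$ is accepted;
- (b) $\mu_1\le\Gamma\,r(x^1)$.

Part (a) comes from Assumption 2 of Heaton et al. Part (b) is our addition, and it prevents a huge initial threshold from switching the safeguard off. Their initialization satisfies (b) whenever $\|y^1-x^1\|=O(r(x^1))$.

**Theorem 4.** *Let Assumption 1 hold, $N\ge1$ and $0\le K\le N$. The infimum over proposal rules of the worst-case value of $r(x^{N+1})/R$ is*

$$\Theta\big(1/\sqrt{(K+1)N}\big)\ \text{ if }\beta=0,\qquad \Theta\big(1/\sqrt N\big)\ \text{ if }\beta>0.$$

*The constants depend only on $\alpha,\beta,\zeta,\Gamma$. For $\beta>0$, the lower bound holds even if the proposal rule knows the solution.*

## A Convex Optimization Example

Every operator in our lower bounds arises from Douglas–Rachford splitting. Given a nonexpansive $Q$, let $g$ be the indicator of the diagonal of $\mathbb R^n\times\mathbb R^n$, and put

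$$p_x=\tfrac12(Qx,x),\qquad v_x=\tfrac12(-Qx,x),\qquad f_x=\tfrac18(\|x\|^2-\|Qx\|^2).$$

Expanding the squares gives

$$f_y-f_x-\langle v_x,p_y-p_x\rangle=\tfrac18\big(\|y-x\|^2-\|Qy-Qx\|^2\big)\ge0.$$

Hence $f(w)=\sup_x\{f_x+\langle v_x,w-p_x\rangle\}$ is closed, convex and proper, and $v_x\in\partial f(p_x)$. Since $p_x+v_x=(0,x)$, the reflected resolvent of $\partial f$ sends $(0,x)$ to $(Qx,0)$. The reflected resolvent of $\partial g$ swaps the two blocks. The Douglas–Rachford operator for $\min f+g$ therefore sends $(x,0)$ to $(Tx,0)$.

Our lower bounds consequently hold for Douglas–Rachford fallbacks, for black-box methods that stay in the span of the starting point and the observed values. We make no such claim for gradient descent fallbacks, which form a smaller class.

## Conclusions

In the deterministic black-box model, acceleration requires the residual to rise, as Heaton et al. expected. Theorem 1 gives the necessary size of the rise, and Theorem 2 gives the exact asymptotic cost of forbidding it. Under Assumption 1, the version of Safe-L2O covered by their convergence theorem cannot improve the worst-case order of its fallback. The version used in their experiments can, but it needs $\Omega(N)$ learned updates to reach the rate $1/N$.

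We have not determined the dependence on $B$ in Theorem 3, and we have not treated randomized methods.

## References

Baillon, J.-B. 1975. Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. *C. R. Acad. Sci. Paris*, 280.

Banert, S.; Rudzusika, J.; Öktem, O.; and Adler, J. 2024. Accelerated forward-backward optimization using deep learning. *SIAM J. Optim.*, 34(2).

Diakonikolas, J. 2020. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*.

Golowich, N.; Pattathil, S.; Daskalakis, C.; and Ozdaglar, A. 2020. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT*.

Gu, G.; and Yang, J. 2020. Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. *SIAM J. Optim.*, 30(3).

Heaton, H.; Chen, X.; Wang, Z.; and Yin, W. 2023. Safeguarded learned convex optimization. *AAAI*. arXiv:2003.01880.

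Jia, Z.; Shehu, Y.; and Yao, Y. 2026. Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding. arXiv:2607.24643.

Kirszbraun, M. 1934. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 22.

Lieder, F. 2021. On the convergence rate of the Halpern-iteration. *Optim. Lett.*, 15.

Martin, A.; and Belgioioso, G. 2026. Learning to accelerate Krasnosel'skii-Mann fixed-point iterations with guarantees. arXiv:2601.07665.

Nemirovski, A.; and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Park, J.; and Ryu, E. K. 2022. Exact optimal accelerated complexity for fixed-point iterations. *ICML*.

Prémont-Schwarz, I.; Vítků, J.; and Feyereisl, J. 2022. A simple guard for learned optimizers. arXiv:2201.12426.

Themelis, A.; and Patrinos, P. 2019. SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators. *IEEE Trans. Automat. Control*, 64(12).

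Woodworth, B.; and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

Zhang, J.; O'Donoghue, B.; and Boyd, S. 2020. Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations. *SIAM J. Optim.*, 30(4).

## Appendix: Proofs

We prove the theorems in order, each after the lemmas it needs. Complex spaces are viewed as real Euclidean spaces.

Part (i) of the first lemma is the invariant behind Lieder's (2021) rate.

**Lemma 1.** *Let $Q$ be nonexpansive with fixed point $x^\star$. Let $y_0=a$, $y_i=(a+iQy_{i-1})/(i+1)$ and $s_i=y_i-Qy_i$. Then:*

- (i) $2\langle s_i,a-y_i\rangle\ge i\|s_i\|^2$;
- (ii) $\|s_i\|\le\|s_0\|$;
- (iii) *if $\|s_i\|\ge\varepsilon\ge0$ for all $i<k$, then* $\|y_k-x^\star\|^2\le\|a-x^\star\|^2-\varepsilon^2k(k+2)/12$.

*Proof.* Part (i) is trivial for $i=0$. For $i\ge1$, put

$$d=y_i-Qy_{i-1}=\frac{a-y_i}{i}=\frac{a-y_{i-1}+s_{i-1}}{i+1}.$$

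Nonexpansiveness gives $\|d-s_i\|\le\|d-s_{i-1}\|$. By induction,

$$2\langle d,s_i\rangle-\|s_i\|^2\ge2\langle d,s_{i-1}\rangle-\|s_{i-1}\|^2\ge0,$$

which is (i).

Part (i) gives $\langle s_i,a-Qy_i\rangle\ge(i+2)\|s_i\|^2/2$, so $\|a-Qy_i\|\ge(i+2)\|s_i\|/2$. On the other hand,

$$\|a-Qy_i\|\le\|s_0\|+\|a-y_i\|=\|s_0\|+\tfrac{i}{i+1}\|a-Qy_{i-1}\|.$$

By induction, $\|a-Qy_i\|\le(i+2)\|s_0\|/2$. This proves (ii).

Let $D_i=\|a-x^\star\|^2-\|y_i-x^\star\|^2$. The identity for the squared norm of a convex combination gives, for $1\le i\le k$,

$$(i+1)D_i\ge iD_{i-1}+\tfrac{i}{i+1}\|a-Qy_{i-1}\|^2\ge iD_{i-1}+\tfrac14i(i+1)\varepsilon^2.$$

Summing over $i$ proves (iii). ∎

### Proof of Theorem 1

We first show that a method that never triggers is slow on a spiral (Step 1). We then choose the spiral (Step 2) and analyze Algorithm 1 (Step 3).

**Step 1.** Let $Qx=\lambda x$ on $\mathbb C^{N+1}$, with $\|x^1\|=1$. Write $\rho=|\lambda|\in(0,1)$, $\kappa=1-\rho^2$ and $\varphi=|1-\lambda|$, and suppose $\kappa>\varphi^2$. Then $R=1$. After $k<N$ evaluations, let $A=\min_{j\le k}\|x^j\|$, so that $r_k^\star=\varphi A$. We claim that the next point $x$ satisfies

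$$\|x\|^2\ge A^2(1-\kappa)\Big(1-\frac{\sigma^2\varphi^2}{\kappa-\varphi^2}\Big).\tag{5}$$

This is clear if $\|x\|\ge\rho A$. Otherwise put $D=A^2-\|x\|^2/\rho^2>0$. Take a unit vector $w$ orthogonal to the complex span of $x^1,\dots,x^k,x$, and define

$$Q'x^j=\lambda x^j\quad(j\le k),\qquad Q'x=x/\bar\lambda+\sqrt{\kappa D}\,w.$$

Since $\langle x/\bar\lambda,\lambda x^j\rangle=\langle x,x^j\rangle$,

$$\|x-x^j\|^2-\|Q'x-Q'x^j\|^2=\kappa\big(\|x^j\|^2-\|x\|^2/\rho^2\big)-\kappa D\ge0.$$

So $Q'$ extends to a nonexpansive operator with a fixed point. On that instance the method sees the same first $k$ values and again chooses $x$. Since it does not trigger,

$$C^2\varphi^2A^2\ge\|x-Q'x\|^2=\varphi^2\|x\|^2/\rho^2+\kappa D=\varphi^2A^2+(\kappa-\varphi^2)D.$$

Rearranging gives (5).

**Step 2.** Prescribed values $\kappa\in(0,1)$ and $\varphi>0$ are realized by some $\lambda$ when $\kappa+\varphi^2\le2\varphi$: take $\operatorname{Re}(1-\lambda)=(\kappa+\varphi^2)/2$.

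For $\sigma=0$ and $N\ge2$, take $\varphi^2=1/N$ and let $\kappa\downarrow\varphi^2$. Iterating (5) gives

$$E(N,1,0)^2\ge\frac1N\Big(1-\frac1N\Big)^{N-1}\ge\frac1{eN}.$$

For $N=1$, use $Q=-\mathrm I$.

For $\sigma>0$, take $\varphi=1/(4(\sqrt N+\sigma N))$ and $\kappa=\varphi^2+\sigma\varphi$. The factor multiplying $A^2$ in (5) is at least $1-\varphi^2-2\sigma\varphi$. Since $N(\varphi^2+2\sigma\varphi)\le3/4$, we obtain $r_N^\star\ge\varphi/2$.

**Step 3.** In Algorithm 1, each new anchor has the best residual so far. Until the next restart, the best residual is at least $r(a)/C$. By Lemma 1(ii), every new point has residual at most $r(a)$. So the algorithm never triggers.

Let the successive anchors be $a_1,\dots,a_S$, used for $k_1,\dots,k_S$ steps, with $\sum k_j=N-1$. Put $\varepsilon=r_N^\star$. For $j<S$, all residuals in stage $j$ are at least $r(a_{j+1})\ge C^{S-1-j}\varepsilon$. Set $w_j=C^{2(S-1-j)}$ for $j<S$, and $w_S=1$. Summing Lemma 1(iii) over the stages gives

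$$12R^2\ge\varepsilon^2\sum_jw_jk_j(k_j+2)\ge\varepsilon^2\Big(\frac{\sigma^2(N-1)^2}{3}+2(N-1)\Big).$$

For $\sigma>0$, the last step uses Cauchy–Schwarz and $\sum1/w_j\le1+C^2/\sigma^2\le3/\sigma^2$. For $N\ge2$ we conclude

$$\varepsilon\le\frac{6R}{\sqrt{\sigma^2N^2/4+3N}}\le\frac{13R}{\sqrt N+\sigma N}.$$

For $N=1$, use $r(x^1)\le2R$. ∎

The next two lemmas concern an orbit $x_i=Q^ix$. Put $s_i=x_i-x_{i+1}$, and let $W_\ell(x)$ be the variance of $s_0,\dots,s_{\ell-1}$. Their mean is $g_\ell(x)$ and their norms are nonincreasing, so

$$r(x_{\ell-1})^2\le\|g_\ell(x)\|^2+W_\ell(x)\le r(x)^2.\tag{6}$$

Also $V_\ell(x)=\ell^{-2}\sum_{0\le i<j<\ell}\|x_i-x_j\|^2$, which shows that $V_\ell(Qx)\le V_\ell(x)$.

Lemma 2 is a variance argument familiar from nonlinear ergodic theory (Baillon 1975).

**Lemma 2.** *For every point $z$ and every $i\ge0$,*

$$\|Qz-M_\ell(x)\|^2\le\|z-M_\ell(x)-g_\ell(x)\|^2+V_\ell(x)-V_\ell(x_1),\tag{7}$$

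$$\|Q^iM_\ell(x)-M_\ell(x_i)\|^2\le V_\ell(x_1)-V_\ell(x_{i+1}).\tag{8}$$

*In particular, $r(M_\ell(x))^2\le c_\ell(x)$.*

*Proof.* The mean squared distance from a point to a finite family equals its squared distance to their mean plus their variance. Averaging $\|Qz-x_{j+1}\|^2\le\|z-x_j\|^2$ over $0\le j<\ell$ gives (7). Averaging $\|Q^iM_\ell(x)-x_{i+j}\|^2\le\|M_\ell(x)-x_j\|^2$ over $1\le j\le\ell$ gives (8). The last claim is (7) with $z=M_\ell(x)$. ∎

**Lemma 3.** *Suppose the orbit lies in a ball of radius 1. Let $2\le L<m$, $q=m-L$ and $v=(L^2-1)/12$. Then*

$$\sum_{a=0}^{q-1}W_L(x_a)\ge\frac2N\sum_{a=0}^{q-1}V_L(x_a)-v\Big(\frac{mV_m(x)}{N^2}+\frac{8r(x)}N\Big).$$

*Proof.* Let $\bar x$ be the mean of $x_0,\dots,x_{m-1}$. Fix $0\le i<i'<L$ and put $j=i'-i$. Define

$$X_a=\sum_{l=i}^{i'-1}(x_{a+l}-\bar x),\qquad d_a=X_a-X_{a+1}=x_{a+i}-x_{a+i'}.$$

Then $d_a-d_{a+1}=s_{a+i}-s_{a+i'}$. Summation by parts gives

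$$\sum_{a<q}\langle d_a-d_{a+1},X_{a+1}\rangle=-\sum_{a<q}\|d_a\|^2+\langle d_0,X_0\rangle-\langle d_q,X_q\rangle.$$

Each boundary term has absolute value at most $2j^2r(x)$. By Cauchy–Schwarz, $\sum_{a<q}\|X_{a+1}\|^2\le j^2mV_m(x)$. Expanding $\sum_{a<q}\|d_a-d_{a+1}+X_{a+1}/N\|^2\ge0$ therefore yields

$$\sum_{a<q}\|d_a-d_{a+1}\|^2\ge\frac2N\sum_{a<q}\|d_a\|^2-j^2\Big(\frac{mV_m(x)}{N^2}+\frac{8r(x)}N\Big).$$

Sum over the pairs $i<i'$, divide by $L^2$, and use $L^{-2}\sum_{i<i'}(i'-i)^2=v$. ∎

### Proof of Theorem 2

The lower bound is part of Theorem 1. Algorithm 2 never triggers, by (3) and Lemma 2, so it remains to bound its residual. We show that almost all blocks are regular (Step 1), derive two inequalities for such blocks (Step 2), combine them (Step 3), and return to the residual (Step 4).

The algorithm is invariant under scaling, so let $R=1$. All points then lie in the unit ball about a fixed point. Fix $\delta$ and let $N\to\infty$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\delta$ but not on the instance. If $(r_N^\star)^2<1/(eN)$ there is nothing to prove. By (2), we may therefore assume that after Line 2 every evaluated point satisfies

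$$\frac1{eN}\le r^2\le\frac4{\delta N}.\tag{9}$$

Let $v=(L^2-1)/12\sim\delta^4N/12$. We track

$$V\triangleq V_m\le1,\qquad U\triangleq NV_L/v\le Nr^2\le4/\delta.$$

The bound on $U$ follows from $\|x_i-x_j\|\le|i-j|\,r(x_0)$.

**Step 1.** Each jump multiplies $r^2$ by at most $1-\eta$. By (9), there are $O(1)$ jumps.

Consider a jump to $y=M_\ell(x_a)$. By (8), (4) and (9), $\|Q^iy-M_\ell(x_{a+i})\|=o(1)$ uniformly for $i<m$. Standard deviation is a seminorm on finite sequences. Hence, for $\ell'\in\{L,m\}$,

$$\sqrt{V_{\ell'}(y)}\le\frac1\ell\sum_{j=1}^\ell\sqrt{V_{\ell'}(x_{a+j})}+o(1)\le\sqrt{V_{\ell'}(x_0)}+o(1).$$

Without a jump, $U$ and $V$ do not increase. Their total increase, measured between starts of consecutive blocks, is thus $o(1)$.

Call a complete block *regular* if it has no jump, (4) holds for both values of $\ell$, and $r(x_p)^2\ge(1-\eta)r(x_0)^2$. Only $O(1)$ blocks fail the first or third condition. A block without a jump that fails (4) lowers $V_L$ or $V_m$ by at least $N^{-1/8}/e$, so there are $O(N^{1/8})$ such blocks. With $h=p/N\sim N^{-1/4}$, the number of regular blocks is therefore $(1-\delta-o(1))/h$.

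**Step 2.** In a regular block, (3) fails for both $\ell$ and every $a\le p-2m$. Hence

$$V_\ell(x_a)-V_\ell(x_{a+1})\ge(1-2\eta)\,r(x_0)^2-\|g_\ell(x_a)\|^2.\tag{10}$$

Let $U,V$ denote the values at $x_0$, and $U',V'$ those at $x_p$.

For $\ell=m$, we have $\|g_m\|^2\le4/m^2=o(1/N)$. Summing (10), and using $m=o(p)$ and $U'\le Nr(x_0)^2$, gives for large $N$

$$V-V'\ge h\big(Nr(x_0)^2-8\eta/\delta-o(1)\big)\ge h(U'-\delta).\tag{11}$$

For $\ell=L$, (10) and (6) give

$$V_L(x_a)-V_L(x_{a+1})\ge W_L(x_a)-\frac{8\eta}{\delta N}.\tag{12}$$

Split the indices $a\le p-2m$ into consecutive groups of size $m-L$, discarding the remainder. These groups cover $(1-o(1))p$ indices. Apply Lemma 3 to each group. Throughout the block we have $V_L(x_a)\ge vU'/N$ and $V_m(x_a)\le V$, and also $r(x_a)/N=o(m/N^2)$. Summing (12) and multiplying by $N/v$ gives

$$U-U'\ge h\big(2U'-V-96\eta/\delta^5-o(1)\big)\ge h(2U'-V-\delta).\tag{13}$$

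**Step 3.** Let $t\in[0,1]$ be $h$ times the number of completed regular blocks, and put

$$\Phi=e^t\big(tU+(1-t)V\big).$$

By (11) and (13), the change in $\Phi$ over a regular block is at most

$$he^t\big[-t(2U'-V-\delta)-(1-t)(U'-\delta)+(1+t)U'-tV'\big]+O(h^2).$$

The terms in $U'$ cancel, leaving

$$he^t\big[t(V-V')+\delta\big]+O(h^2).$$

The differences $V-V'$ are nonnegative and sum to at most $1+o(1)$. All other blocks together increase $\Phi$ by $o(1)$. Initially $\Phi\le1$. So, at the start of every block,

$$te^tU\le1+e\delta+o(1).\tag{14}$$

**Step 4.** Consider the last $\lceil\delta/h\rceil$ regular blocks. There $t\ge1-2\delta-o(1)$, and they contain $(\delta-o(1))N$ indices to which (12) applies. The total decrease of $V_L$ over these blocks is at most $4v/(\delta N)+o(1)=\delta^3/3+o(1)$. So at one such index, the left side of (12) is at most $\delta^2/(2N)$. At that index,

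$$W\triangleq W_L(x_a)\le\delta^2/N.$$

Put $g=g_L(x_a)$. For $i<L$, Cauchy–Schwarz gives $\|x_{a+i}-x_a+ig\|\le L\sqrt W$. Therefore $\sqrt{V_L(x_a)}\ge\sqrt v\,\|g\|-L\sqrt W$. Using $L\le4\sqrt v$, (6) and (14), we obtain

$$\sqrt N\,r_N^\star\le\sqrt N\big(\|g\|+\sqrt W\big)\le\Big(\frac{1+e\delta}{(1-2\delta)e^{1-2\delta}}\Big)^{1/2}+5\delta+o(1).$$

Letting $N\to\infty$ and then $\delta\to0$ gives $\limsup\sqrt N\,E(N,1,0)\le e^{-1/2}$. ∎

### Lemmas for Theorems 3 and 4

Both upper bounds use the following estimate.

**Lemma 4.** *Let $y_0$ be the mean of $Tx^1,\dots,T^mx^1$, and let $y_i=(y_0+iTy_{i-1})/(i+1)$. Then $r(y_i)\le8R/\sqrt{m(i+1)}$.*

*Proof.* Apply Lemmas 1 and 2 with $T$ in place of $Q$. All points lie within distance $R$ of a fixed point, so $\|g_m(x^1)\|\le2R/m$ and $\|y_i-y_0\|\le2R$. Bounding $V_m(x^1)$ by the mean squared distance to $y_0$ gives

$$V_m(x^1)-V_m(Tx^1)\le\|x^1-y_0\|^2/m\le4R^2/m.$$

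By Lemma 1(i) and (7),

$$(i+1)\|y_i-Ty_i\|^2\le\|Ty_i-y_0\|^2-\|y_i-y_0\|^2\le\frac{8R^2}m+\frac{4R^2}{m^2}+\frac{4R^2}m\le\frac{16R^2}m.$$

Finally, $r(y_i)=2\|y_i-Ty_i\|$. ∎

Both lower bounds use a resisting oracle (Nemirovski and Yudin 1983), which builds the operator while the method runs. Shift chains appear in Park and Ryu (2022), and chains with thresholds in Woodworth and Srebro (2016). Here the chain is driven by the distance a point has moved into a spiral.

Let $\kappa=1/(32N)$ and $4\kappa\le\varepsilon\le1$. Choose a complex number $\omega$ with $|\omega|=1$ and $|1-(1-2\kappa)\omega|=\varepsilon$. Points are $x=(z,u)\in\mathbb C\times\mathbb R^n$, with $n$ large, and $x^1=(1,0)$. The operator has two kinds of components.

- *Links* $l=1,\dots,i$, where $i\le N+1$. Link $l$ has a vector $e_l$ and a threshold $\theta_l$, with $0=\theta_0\le\theta_1\le\dots\le\theta_i$. The *heights* of a point are
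$$a_0(x)=\sqrt\kappa\,(1-|z|),\qquad a_l(x)=\theta_l+\langle u,e_l\rangle.$$
- *Bumps*, which share a width parameter $w\in(0,1)$ and the amplitude $\Delta=\kappa w/2$. Bump $j$ has a vector $e_j'$ and a piecewise linear tent function $\chi_j$. The tent is supported on $[F_j-2w,F_j]\subset(0,1]$ and takes its peak value 1 at $F_j-t_j$, where $4\kappa<t_j\le w$. The supports have disjoint interiors.

The vectors $e_l,e_j'$ are orthonormal. With $f(s)=(1-2\kappa)s+\Delta\sum_j\chi_j(s)$, define

$$Q(z,u)=\Big(f(|z|)\,\omega\frac z{|z|},\ \ \sum_l\big(a_{l-1}(x)-\theta_l\big)_+e_l+\sum_j\sqrt{\Delta t_j}\,\chi_j(|z|)\,e_j'\Big),\tag{15}$$

where the first component is 0 at $z=0$.

**Lemma 5.** *The operator (15) is nonexpansive and has a fixed point within distance $\sqrt2$ of $x^1$. It satisfies $r(x^1)=\varepsilon$, and $r(x)\ge\varepsilon/3$ whenever $|z|\ge1/2$. For every $x$ and $0\le l\le i$,*

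$$a_l(x)-\sqrt i\,r(x)\le a_i(x)\le\max\{a_0(x),\theta_i\}+\sqrt i\,r(x).\tag{16}$$

*Proof.* We first check that the curve

$$s\mapsto\big(f(s),\ \sqrt\kappa\,s,\ (\sqrt{\Delta t_j}\,\chi_j(s))_j\big)$$

is 1-Lipschitz. On each linear piece $0\le f'\le1$, so $(f')^2\le f'$. The squared speed is therefore at most

- $(1-2\kappa)+\kappa$ outside the tents;
- $(1-2\kappa-\Delta/t_j)+\kappa+\Delta/t_j$ on the decreasing side of a tent;
- $(1-2\kappa+\Delta/w)+\kappa+\Delta/w$ on the increasing side, where $\chi_j'\le1/w$.

Each bound is at most 1. Since $f(0)=0$, we also have $0\le f(s)\le s$.

For two points with $s=|z|$ and $\tilde s=|\tilde z|$, the law of cosines now bounds the squared distance between the first components of their images by

$$(f(s)-f(\tilde s))^2+|z-\tilde z|^2-(s-\tilde s)^2.$$

The links contribute at most $\kappa(s-\tilde s)^2+\|u-\tilde u\|^2$. Adding the bump terms and using the curve bound shows that $Q$ is nonexpansive.

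The point $\big(0,\sum_l(\sqrt\kappa-\theta_l)_+e_l\big)$ is fixed, and its squared norm is at most $i\kappa\le1$. Substitution gives $r(x^1)=\varepsilon$. The first component of $x-Qx$ has squared norm

$$(s-f(s))^2+sf(s)|1-\omega|^2.\tag{17}$$

This is at least $s^2(1-2\kappa)|1-\omega|^2=s^2(\varepsilon^2-4\kappa^2)\ge\frac34s^2\varepsilon^2$, which gives the residual bound.

Finally, put $D_l=\langle x-Qx,(0,e_l)\rangle$. Then

$$a_l=\max\{a_{l-1},\theta_l\}+D_l,\qquad\sum_l|D_l|\le\sqrt i\,r(x).$$

These two facts imply (16). ∎

Whenever the oracle adds a link or a bump, it takes the new vector orthogonal to all earlier such vectors and to the $u$-parts of all points so far, including the current one. Adding a link then cannot lower the residual at the current point. A new link $i+1$ leaves the value at an earlier point $x$ unchanged if $a_i(x)\le\theta_{i+1}$.

### Proof of Theorem 3

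For the upper bound, (2) covers the cases $B=0$ and $N=1$. Otherwise make $m=\lfloor N/2\rfloor$ fallback evaluations, followed by the first $\min\{B,m\}$ points of Lemma 4. Only these last points can trigger. Spend any remaining evaluations at the best point.

For the lower bound, we describe the oracle (Step 1), check that it is consistent (Step 2), and bound the progress of the method (Step 3). Put

$$b=B+1,\qquad w=\frac1{32b},\qquad\varepsilon=\frac{\sqrt\kappa\,w}{2\sqrt b}.$$

It suffices to show that $E(N,1,B)\ge\varepsilon/(3\sqrt2)$. If $\varepsilon<4\kappa$, this follows from the unrestricted lower bound, applied to the method's best point. So assume $\varepsilon\ge4\kappa$.

**Step 1.** Call an evaluated point *good* if it did not trigger, and count $x^1$ as good. The oracle starts with no links or bumps and a frontier $F=1$. It maintains three properties:

- all good points have $|z|\ge F$;
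- all tents are supported in $[F,1]$;
- the last threshold satisfies $\theta_i\le\sqrt\kappa(1-F)$.

To *reject* a point, the oracle adds a link with threshold $\sqrt\kappa(1-F+w/2)$, answers with the new operator, and lowers $F$ by $2w$.

Given a new point $x=(z,u)$, let $t=F-|z|$. The oracle uses the first case that applies.

1. If $t>w$, or if $x$ triggers under the current operator, reject $x$.
2. If $t\le4\kappa$, answer with the current operator and set $F\leftarrow\min\{F,|z|\}$.
3. If an earlier rejected point has its radius $|z|$ in $[F-2w,F)$, answer with the current operator and lower $F$ by $2w$.
4. Consider the bump supported on $[F-2w,F]$ with peak at $|z|$. If adding it makes $x$ trigger, add it and reject $x$.
5. Otherwise, answer without the bump and set $F\leftarrow|z|$.

Each case preserves the three properties. The oracle stops after $N$ evaluations or $b$ rejections.

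**Step 2.** No earlier answer changes. A new tent vanishes at all earlier points, by the first property and because Case 3 did not apply.

Now consider a new link $i+1$. Good points have residual at most $\varepsilon$, so (16) gives

$$a_i\le\sqrt\kappa(1-F)+\sqrt b\,\varepsilon=\theta_{i+1}$$

at those points. Earlier rejected points are orthogonal to $e_i$, so they have $a_i=\theta_i\le\theta_{i+1}$.

Every rejected point triggers. This needs proof only when $t>w$. In that case $a_{i+1}(x)=\theta_{i+1}$, and (16) for the new operator gives

$$\sqrt b\,r(x)\ge a_0(x)-\theta_{i+1}=\sqrt\kappa\,(t-w/2)>\sqrt b\,\varepsilon.$$

Thus $r(x)>r(x^1)$. The points in Cases 2, 3 and 5 are good, because Case 1 did not apply.

**Step 3.** Consider Case 5. The bump would raise $f(|z|)$ by $\Delta$, which lowers (17) by at most $4\kappa\Delta$. It would also add an orthogonal residual component of squared norm $\Delta t$. Even so, $x$ would not trigger. Answering without the bump therefore lowers the squared best residual by at least $\Delta(t-4\kappa)$. Summing over all occurrences of Case 5,

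$$\sum(t-4\kappa)\le\varepsilon^2/\Delta=w/(2b)\le1/64.$$

Each rejected point causes Case 3 at most once, since its radius is at least $F$ afterward. The total decrease of $F$ is thus at most

$$4\kappa N+\tfrac1{64}+2wb+2wb=\tfrac18+\tfrac1{64}+\tfrac18.$$

This bound holds at every stage of the construction. Hence $F-2w>1/2$ throughout, and all bumps considered are admissible.

The final operator is an instance consistent with the whole run. The method triggers at most $B$ times on it, so the oracle does not stop early. The best residual is attained at a good point, and every good point has $|z|\ge1/2$. Lemma 5 gives $r_N^\star\ge\varepsilon/3$ and $R\le\sqrt2$. ∎

Corollary 1 follows by solving the lower bound for $B$.

### Proof of Theorem 4

We prove the upper bounds (Step 1), then the lower bounds for $\beta=0$ (Step 2) and $\beta>0$ (Step 3).

**Step 1.** If $\beta>0$, $K=0$ or $N=1$, use fallback steps and (2). Otherwise take $m=\lfloor N/2\rfloor$ fallback steps and then propose the first $\min\{K,m\}$ points of Lemma 4. The test evaluates $T$ at each proposal, so the next proposal can be formed whether or not the last was accepted.

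Let the final proposal $y$ occur at iteration $k$. If it is accepted, then $r(x^{k+1})=r(y)$. Otherwise,

$$r(x^{k+1})\le r(x^k)\le\mu_k<r(y)/\alpha.$$

Later fallback steps preserve the bound, so $r(x^{N+1})\le8R/(\alpha\sqrt{m\min\{K,m\}})$.

**Step 2.** It suffices to treat $K\ge1$. Let $J$ be the least positive integer with $\Gamma\zeta^J<1/3$, and put

$$\varepsilon=\frac{\sqrt\kappa}{4J\Gamma\sqrt K}.$$

If $\varepsilon<4\kappa$, the unrestricted lower bound suffices, since the scheme makes at most $2N$ evaluations. Otherwise use (15) without bumps.

We maintain a number $H\ge0$, initially 0, that bounds all link thresholds and all heights of all iterates so far. At each proposal, the oracle adds a link with threshold $H$. This does not change the values at earlier iterates. Nor does it change the values at earlier proposals, which are orthogonal to the previous link vector.

If a proposal $y$ is accepted, then $r(y)\le\mu_1\le\Gamma\varepsilon$. Its last height equals $H$. By (16), all its heights are at most

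$$H+\sqrt K\,\Gamma\varepsilon=H+\sqrt\kappa/(4J).$$

For a fallback step and $l\ge1$,

$$a_l(Tx)=\tfrac12\big(a_l(x)+\max\{a_{l-1}(x),\theta_l\}\big)\le H.$$

The step multiplies $z$ by $\lambda=\frac12(1+(1-2\kappa)\omega)$. Since $\varepsilon^2\le\kappa$,

$$1\ge|\lambda|\ge|\lambda|^2=\tfrac14\big(2+2(1-2\kappa)^2-\varepsilon^2\big)\ge1-3\kappa.$$

Hence $a_0(Tx)=|\lambda|a_0(x)+\sqrt\kappa(1-|\lambda|)\le H+3\kappa^{3/2}$.

As long as at most $J$ proposals have been accepted, we may therefore keep

$$H\le3N\kappa^{3/2}+\sqrt\kappa/4\le\sqrt\kappa/2.$$

All these iterates have $|z|\ge1/2$, and so have residual at least $\varepsilon/3$. A $J$-th acceptance would give $r(x^{k+1})\le\mu_{k+1}\le\Gamma\zeta^J\varepsilon<\varepsilon/3$, a contradiction. So it never occurs, and $r(x^{N+1})/R\ge\varepsilon/(3\sqrt2)$.

**Step 3.** Let $\beta>0$, and put

$$\psi=\min\Big\{\frac1{2\sqrt N},\ \frac{\beta(1-\zeta)}{8\Gamma}\Big\},\qquad\lambda=1-\psi^2+\mathrm i\,\psi\sqrt{1-\psi^2}.$$

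Take $Tx=\lambda x$ on $\mathbb C$ and $x^1=1$. Then $Q=2T-\mathrm I$ is a rotation, $R=1$, $r(x)=2\psi|x|$ and $|\lambda|^2=1-\psi^2$.

By (1) and Assumption 1, the accepted steps have total length at most

$$\frac{\mu_1}{\beta(1-\zeta)}\le\frac{2\Gamma\psi}{\beta(1-\zeta)}\le\frac14.$$

Whatever the proposals are, it follows that $|x^{N+1}|\ge|\lambda|^N-\frac14\ge\frac12$. Therefore $r(x^{N+1})\ge\psi=\Omega(1/\sqrt N)$. ∎
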